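\documentclass[runningheads,11pt]{llncs}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\spnewtheorem{observation}{Observation}{\bfseries}{\itshape}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{A Short Proof of Truthful Equilibrium in Participatory Budgeting With
Unit Costs, Laminar Constraints, and Ordered Substitutes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Truthful Equilibrium in Participatory Budgeting}
\institute{}
\maketitle

\begin{abstract}
Goyal, Sarmasarkar, and Goel introduced a welfare-maximizing mechanism for
participatory budgeting with project interactions and minimum and maximum
funding constraints. Their main theorem on incentives states that truthful
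voting is a Nash equilibrium when projects have unit cost, complements cannot
be reported, the constraints are 1-laminar and do not split any group of
projects, and voters approve substitutes according to common orders on
subgroups. Their proof analyzes a two-pass greedy algorithm and then treats the
possible deviations case by case. We give a self-contained proof of about one
page, valid for any fixed tie-breaking priority on the projects. We pair up the
projects on which two outcomes differ, and reduce any profitable deviation to a
single swap. Applying this swap to one outcome, and its reverse to the other,
contradicts the choice of one of them. Strategyproofness of unit-cost Knapsack
voting under 1-laminar constraints follows.

\end{abstract}

\section{Introduction}

In participatory budgeting (PB), residents vote on which public projects to pay
for from a limited budget. A basic question is whether they have a reason to
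misreport. For Knapsack voting with unit-cost projects and overlap utilities,
Goel et al.~\cite{knapsack} showed that they do not.

Goyal, Sarmasarkar, and Goel~\cite{gsg} added two features to this model. The
organizer may bound the spending on types of projects from above and below, and
voters may report that projects interact. They call the resulting mechanism
\emph{participatory budgeting with project interactions} (PBPI). The interaction
that concerns us is substitution.

\begin{example}\label{ex:bus}
A district proposes bus shelters at three stops, and everyone agrees on how the
stops rank by traffic. One resident would be content with a shelter at either of
the two busiest stops. Another wants any two of the three shelters. Both regard
the shelters as substitutes, and their approval sets are nested.
\end{example}

Substitutes can make PBPI manipulable~\cite[Observation~4]{gsg}. The main theorem
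on incentives in~\cite{gsg} rules this out, for unit costs, at profiles ordered
as in Example~\ref{ex:bus}. The purpose of this paper is to prove that theorem
simply.

\subsection{Overview of the Model}

The ballot divides the projects into groups. In each group a voter approves some
projects and allocates an amount of funds. Her utility from the group is the
number of approved projects that are funded, capped at that amount. The mechanism
maximizes the sum of the reported utilities subject to the funding constraints.
We recall the details in \S\ref{sec:model}.

\subsection{Our Results}

We reprove Theorem~3 of~\cite{gsg} (Theorem~\ref{thm:nash} below): truthful
voting is a Nash equilibrium at every \emph{special} vote profile
(Definition~\ref{def:special}). As in~\cite{gsg}, projects have unit cost,
complements cannot be reported, and the funding constraints are 1-laminar and do
not split groups. Ties may be broken by any fixed priority on the projects. The
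strategyproofness theorem for singleton groups~\cite[Theorem~1]{gsg} is a
consequence (Theorem~\ref{thm:sp} below).

The proof in~\cite{gsg} first argues that a two-pass greedy algorithm remains
optimal when one vote is not special. This takes an induction over the tree of
constraints and a five-case analysis. A second case analysis, by type of group
and type of deviation, then establishes the equilibrium.

Our proof uses no algorithm for the outcome and does not classify deviations. It
rests on the fact that the constraints and the true approval sets of substitutes
belong to a single laminar family. We use this family to split the difference
between the truthful and the manipulated outcome into swaps. If the manipulator
gains overall, then she gains one unit from a single swap. The mechanism rejected
that swap, so it costs the other voters at least one unit. Undoing it in the
manipulated outcome returns at least as much to them, and no vote can oppose a
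swap by more than one unit. Both comparisons must therefore be ties, and the
priority resolves one of them the other way.

\subsection{Related Work}

\textbf{On Project Interactions and Funding Constraints.}
The model, the special profiles, and both theorems are due to Goyal et
al.~\cite{gsg}, as is the deduction of Theorem~\ref{thm:sp} from
Theorem~\ref{thm:nash}. Theirs is the only earlier proof of
Theorem~\ref{thm:nash} that we know of. Their model builds on the groups of
interacting projects of Jain et al.~\cite{jain} and the laminar constraints of
Bredereck et al.~\cite{bredereck}.

\smallskip\noindent\textbf{On Strategic Voting.}
Dokow and Falik~\cite{dokow} show that welfare maximization with lexicographic
tie-breaking resists manipulation when $k$ candidates are chosen and utilities
are given by Hamming distance. Marginal utilities in $\{0,1\}$ also allow truthful
and efficient allocation of private goods~\cite{babaioff}. Cembrano et
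al.~\cite{cembrano} compare truthful and manipulated outcomes through an exchange
graph, in a different model where agents may withhold items they own.

\smallskip\noindent\textbf{On Exchange Properties.}
Our tools are classical. Pairing elements from the leaves of a tree upward is a
standard device. Lemma~\ref{lem:pair} is a form of the known fact that laminar
matroids are strongly base orderable (see, e.g.,~\cite{takazawa}). The two
inequalities of Lemma~\ref{lem:exchange} are versions, for laminar concave
functions, of the exchange property and the upper-bound lemma of discrete convex
analysis~\cite[\S3.1 and Theorem~3.5]{murota}. We prove both lemmas directly. Our
contribution is to notice that one pairing gives both inequalities for all voters
at once, and that this suffices for the equilibrium theorem.

\section{Model}\label{sec:model}

We describe the part of the model of~\cite{gsg} to which the theorems apply. In
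particular, the complementarity question of PBPI is disabled, as it is in their
equilibrium theorem.

\subsection{Ballot Design and Utility Function}

Let $[n]$ be the set of voters, $P=\{p_1,\dots,p_m\}$ the set of projects, and
$B$ the integer budget. The groups $z_1,\dots,z_r$ partition $P$. Some groups are
marked \emph{contradictory}: at most one of their projects can be funded.

\begin{assumption}[Unit costs]\label{ass:unit}
Every project costs $1$.
\end{assumption}

For each group $g$, the vote of voter $i$ specifies an approval set
$s^i_g\subseteq z_g$ and an integer allocation $f^i_g\ge0$. We require
$\sum_g f^i_g\le B$, and $|s^i_g|\le1$ if $g$ is contradictory.

\begin{definition}[Utility and social welfare]
The vote $(f^i,s^i)$ assigns to a bundle $Q\subseteq P$ the utility
\[
u_i(Q)=\sum_{g=1}^r\min\bigl(f^i_g,\,|Q\cap s^i_g|\bigr).
\]
The social welfare of $Q$ is $\sum_{i\in[n]}u_i(Q)$.
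\end{definition}

Whatever the vote, adding one project to a bundle raises its utility by $0$ or
$1$. This is all that we will use about an untruthful vote.

\subsection{Preference Aggregation and Funding Constraints}\label{sec:agg}

Each label $l\in L$ is carried by a set of projects $P_l$ and comes with bounds
$B_l^{\min}$ and $B_l^{\max}$. A family of sets is \emph{laminar} if any two of
its members are disjoint or nested.

\begin{assumption}[1-laminar labelling]\label{ass:lam}
The family $\{P_l:l\in L\}$ is laminar.
\end{assumption}

\begin{assumption}[Labels do not split groups]\label{ass:group}
Each group is either contained in $P_l$ or disjoint from it, for every $l\in L$.
\end{assumption}

\begin{definition}[Valid outcome]
A bundle $Q$ is valid if $|Q|\le B$, if $|Q\cap z_g|\le1$ for every contradictory
group $g$, and if $B_l^{\min}\le|Q\cap P_l|\le B_l^{\max}$ for every $l\in L$.
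\end{definition}

We assume that a valid bundle exists. To require that the whole budget be spent,
add a label carried by all projects with both bounds equal to $B$. A valid bundle
is \emph{optimal} at a vote profile if no valid bundle has higher social welfare.
PBPI returns an optimal bundle.

Goyal et al.\ break ties by an order on the projects, which they leave
unspecified. We make this precise as follows. Let $\bot$ stand for ``no
project'', and fix any strict total order $\succ$ on $P\cup\{\bot\}$, called the
\emph{priority}. Write $Q+x-y$ for the bundle obtained from $Q$ by adding
$x\notin Q$ and removing $y\in Q$. Here either $x$ or $y$ may be $\bot$, in which
case that step is omitted.

\begin{definition}[Priority tie-breaking]\label{def:tie}
The mechanism returns an optimal bundle $Q$ such that no bundle $Q+x-y$ with
$x\succ y$ is optimal. If several bundles qualify, it may return any of them.
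\end{definition}

Such a bundle always exists. Assign scores that strictly decrease along the
priority, with $\bot$ scoring $0$, and take an optimal bundle of largest total
score. Scoring $p_j$ by $2^{-j}$ gives lexicographic tie-breaking. Scoring it by
$-j$ gives the smallest-sum-of-indices rule used in an example in~\cite{gsg}.

\subsection{Limitations of the Model}

Goyal et al.\ give examples of manipulation with unequal costs, with complements,
with unrestricted substitutes, and with non-laminar constraints. Some condition
on ties is needed as well, even without project interactions. The example is in
Appendix~\ref{app:tie}.

\begin{observation}\label{obs:tie}
If ties are broken by an arbitrary fixed ranking of bundles, PBPI can be
manipulated even with unit costs, singleton groups, and no labels.
\end{observation}

\section{Incentives for Strategic Voting in PBPI}

With singleton groups, PBPI is Knapsack voting with funding constraints, and
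truthful voting is a weakly dominant strategy.

\begin{theorem}[{\cite[Theorem~1]{gsg}}]\label{thm:sp}
With singleton groups, Assumptions~\ref{ass:unit} and~\ref{ass:lam}, and priority
tie-breaking, PBPI is strategyproof.
\end{theorem}

Appendix~\ref{app:sp} deduces this from Theorem~\ref{thm:nash}, to which we now
turn.

\subsection{Case with Ordered Subgroups of Substitutes}

\begin{definition}[Special vote profile {\cite[Definition~4]{gsg}}]
\label{def:special}
A profile is special if every non-contradictory group $g$ is of one of two kinds.
\begin{enumerate}
\item (Independents.) Every voter $i$ has $f^i_g=|s^i_g|$.
\item (Substitutes.) The group can be partitioned into totally ordered subgroups
so that every nonempty $s^i_g$ is an initial segment of one subgroup.
\end{enumerate}
\end{definition}

\subsubsection{One Laminar Family.}
Fix a special profile and suppose that
Assumptions~\ref{ass:unit}--\ref{ass:group} hold. Let $\F$ consist of $P$, the
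sets $P_l$, the groups, the initial segments of the subgroups, and all
singletons. This family is laminar. Indeed, two initial segments are nested or
disjoint, each lies within a group, and Assumptions~\ref{ass:lam}
and~\ref{ass:group} take care of the groups and labels. Moreover:
\begin{itemize}
\item Validity of $Q$ consists of lower and upper bounds on counts $|Q\cap S|$
with $S\in\F$.
\item Each $u_j(Q)$ is a sum of terms $\min(a,|Q\cap S|)$ with $S\in\F$. For
contradictory groups and groups of substitutes, this holds because $s^j_g$ is
empty or in $\F$. A group of independents contributes
$\sum_{p\in s^j_g}\min(1,|Q\cap\{p\}|)$.
\end{itemize}

\subsubsection{Pairing Two Outcomes.}
Let $Q$ and $R$ be valid bundles. Call the projects of $R\setminus Q$
\emph{incoming} and those of $Q\setminus R$ \emph{outgoing}. For a subset $D$ of
the symmetric difference $Q\sd R$, let $\delta_D(S)$ be the number of incoming
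projects in $D\cap S$ minus the number of outgoing ones. Then
\[
|(Q\sd D)\cap S|=|Q\cap S|+\delta_D(S),\qquad
|(R\sd D)\cap S|=|R\cap S|-\delta_D(S).
\]

\begin{lemma}\label{lem:pair}
The set $Q\sd R$ can be partitioned into blocks, each with at most one incoming
and at most one outgoing project, so that for every $S\in\F$ the values
$\delta_D(S)$ of the blocks $D$ all lie in $\{0,1\}$ or all lie in $\{0,-1\}$.
\end{lemma}

\begin{proof}
Visit the sets of $\F$ from smallest to largest. At each set, pair its unpaired
incoming projects with its unpaired outgoing projects until one kind runs out.
The blocks are these pairs, together with a singleton for each project that is
never paired.

Fix $S\in\F$ and consider the moment just after its visit. Each pair formed so
far lies in a set of $\F$ no larger than $S$. By laminarity the pair is inside
$S$ or disjoint from it, so it has $\delta_D(S)=0$. Every other block consists of
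projects that are unpaired at this moment, and those that lie in $S$ are all of
one kind.\qed
\end{proof}

\begin{lemma}\label{lem:exchange}
For every block $D$ of this partition, $Q\sd D$ and $R\sd D$ are valid, and every
voter $j$ has
\begin{equation}\label{eq:one}
u_j(R\sd D)-u_j(R)\ \ge\ u_j(Q)-u_j(Q\sd D).
\end{equation}
Moreover, with the sum running over all blocks,
\begin{equation}\label{eq:sum}
u_j(R)-u_j(Q)\ \le\ \sum_D\bigl(u_j(Q\sd D)-u_j(Q)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Fix $S\in\F$, and write $|Q\cap S|=q$ and $|R\cap S|=q+k\sigma$ with $k\ge0$ and
$\sigma=\pm1$. The values $\delta_D(S)$ sum to $k\sigma$. By
Lemma~\ref{lem:pair}, exactly $k$ of them equal $\sigma$ and the rest are $0$. So
a block either leaves the two counts unchanged, or moves them to $q+\sigma$ and
$q+(k-1)\sigma$. In both cases the new counts lie between the old ones, which
proves validity.

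It suffices to check the inequalities for one term $\min(a,|\cdot\cap S|)$. Put
\[
d_t=\min\bigl(a,\,q+t\sigma\bigr)-\min\bigl(a,\,q+(t-1)\sigma\bigr),
\qquad t=1,\dots,k.
\]
By concavity, $d_1\ge\dots\ge d_k$. For this term, \eqref{eq:one} reads $0\ge0$
or $-d_k\ge-d_1$, and \eqref{eq:sum} reads $d_1+\dots+d_k\le k\,d_1$ (with both
sides $0$ if $k=0$).\qed
\end{proof}

\begin{theorem}[{\cite[Theorem~3]{gsg}}]\label{thm:nash}
Suppose that Assumptions~\ref{ass:unit}--\ref{ass:group} hold, that complements
cannot be reported, and that ties are broken by priority. If the true vote
profile is special, then truthful voting is a Nash equilibrium of PBPI.
\end{theorem}

\begin{proof}
Let $Q$ be the truthful outcome. Let $R$ be the outcome when voter $i$ alone
switches to an arbitrary vote, whose utility function we call $u'$. Put
$W=\sum_{j\ne i}u_j$. Thus $Q$ maximizes $W+u_i$, and $R$ maximizes $W+u'$, over
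valid bundles.

Suppose that $u_i(R)>u_i(Q)$. By \eqref{eq:sum}, some block $D$ has
$u_i(Q\sd D)>u_i(Q)$. Both $Q\sd D$ and $R\sd D$ are valid, so
\begin{align*}
W(R\sd D)-W(R)
&\ge W(Q)-W(Q\sd D) &&\text{by \eqref{eq:one}, summed over $j\ne i$,}\\
&\ge u_i(Q\sd D)-u_i(Q) &&\text{as $Q$ maximizes $W+u_i$,}\\
&\ge 1 &&\text{as $u_i$ is integer-valued,}\\
&\ge u'(R)-u'(R\sd D) &&\text{as $R\sd D$ omits at most one project of $R$,}\\
&\ge W(R\sd D)-W(R) &&\text{as $R$ maximizes $W+u'$.}
\end{align*}
Equality therefore holds throughout. Equality in the second line makes $Q\sd D$
optimal at the truthful profile. Equality in the last line makes $R\sd D$ optimal
after the deviation.

Let $x$ be the incoming and $y$ the outgoing project of $D$, with $\bot$ for a
missing one. Then $x\ne y$, $Q\sd D=Q+x-y$, and $R\sd D=R+y-x$. If $x\succ y$,
the choice of $Q$ violates Definition~\ref{def:tie}. If $y\succ x$, the choice of
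$R$ does.\qed
\end{proof}

\subsubsection{Implications of the Proof.}
We used Definition~\ref{def:special} only to build $\F$. With the other
hypotheses unchanged, Theorem~\ref{thm:nash} therefore holds whenever the true
approval sets with $0<f^j_g<|s^j_g|$ form a laminar family. Put these sets in
$\F$ in place of the initial segments, and note that every other term of a
utility is zero or additive. In particular, voters need not agree on whether a
group consists of substitutes or independents.

The priority also need not agree with the orders on the subgroups. At this level
of generality the greedy algorithm could not serve as the basis of the proof, as
the example in Appendix~\ref{app:greedy} shows.

\begin{observation}\label{obs:greedy}
If the priority disagrees with the order on a subgroup, greedy selection can miss
the optimum at a profile that is special apart from one vote.
\end{observation}

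\section{Conclusions}

With unit costs, no complements, and priority tie-breaking, the equilibrium
theorem of Goyal et al.\ comes down to two facts. The constraints and the true
utilities depend only on counts in one laminar family, with the utilities concave
in those counts, and no vote can object to a swap by more than one unit. We have
not revisited the computational results of~\cite{gsg}. It would be interesting to
characterize the families of approval sets for which truthful voting is an
equilibrium under every choice of allocations and laminar constraints.

\begin{thebibliography}{9}

\bibitem{babaioff}
Babaioff, M., Ezra, T., Feige, U.: Fair and truthful mechanisms for dichotomous
valuations. In: AAAI (2021)

\bibitem{bredereck}
Bredereck, R., Faliszewski, P., Igarashi, A., Lackner, M., Skowron, P.:
Multiwinner elections with diversity constraints. In: AAAI (2018)

\bibitem{cembrano}
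Cembrano, J., Klimm, M., Knaack, M., Merino, A.: Strategyproof mechanisms without
money for 2-exchange systems. arXiv:2612.01278 (2026)

\bibitem{dokow}
Dokow, E., Falik, D.: Models of manipulation on aggregation of binary
evaluations. arXiv:1201.6388 (2012)

\bibitem{knapsack}
Goel, A., Krishnaswamy, A.K., Sakshuwong, S., Aitamurto, T.: Knapsack voting for
participatory budgeting. ACM Transactions on Economics and Computation
\textbf{7}(2) (2019)

\bibitem{gsg}
Goyal, M., Sarmasarkar, S., Goel, A.: A mechanism for participatory budgeting
with funding constraints and project interactions. arXiv:2305.11296 (2023)

\bibitem{jain}
Jain, P., Sornat, K., Talmon, N.: Participatory budgeting with project
interactions. In: IJCAI, pp. 386--392 (2020)

\bibitem{murota}
Murota, K.: Discrete convex analysis: A tool for economics and game theory.
Journal of Mechanism and Institution Design \textbf{1}, 151--273 (2016). Revised
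version: arXiv:2212.03598

\bibitem{takazawa}
Takazawa, K., Yokoi, Y.: A generalized-polymatroid approach to disjoint common
independent sets in two matroids. arXiv:1805.05528 (2018)

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:sp}}\label{app:sp}

\begin{proof}
With singleton groups, Assumption~\ref{ass:group} is automatic, and declaring a
group complementary would not change any utility. Every profile is special, since
each non-contradictory group can be taken as a single ordered subgroup. Fix a
voter $i$ and any votes of the others. Theorem~\ref{thm:nash}, applied to these
votes together with the true vote of $i$, shows that $i$ has no profitable
deviation.\qed
\end{proof}

\subsection{Proof of Observation~\ref{obs:tie}}\label{app:tie}

\begin{proof}
Take four singleton groups $a,b,c,d$ and $B=2$. Three voters approve $\{a\}$,
$\{b,c\}$, and $\{d\}$, allocating one unit to each approved project. Rank the
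bundle $\{b,c\}$ first and $\{a,d\}$ second. All pairs have welfare $2$, so
$\{b,c\}$ is chosen. If the first voter approves and funds $\{a,d\}$ instead, the
optimal bundles are the pairs containing $d$. Then $\{a,d\}$ is chosen, and her
true utility rises from $0$ to $1$.\qed
\end{proof}

\subsection{Proof of Observation~\ref{obs:greedy}}\label{app:greedy}

\begin{proof}
Take one non-contradictory group $\{a,b,c\}$, no labels, and $B=2$. Every voter
allocates one unit. Three voters approve $\{a,b\}$, $\{a\}$, and $\{c\}$, which is
special for the ordered subgroups $(a,b)$ and $(c)$. A fourth voter approves
$\{b,c\}$. Each project alone has welfare $2$, so greedy selection starts with
$b$ if $b$ has the highest priority. Both pairs containing $b$ have welfare $3$,
whereas $\{a,c\}$ has welfare $4$.\qed
\end{proof}

\end{document}
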